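# The Limits of Laziness under Bounded Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lazy Shortest Path (LazySP) algorithms with a connective edge selector use $O(n/p)$ edge evaluations on an $n$-vertex roadmap whose edges are collision free independently with probability $p$. How much of this independence is needed? Our main result is that, for a small absolute constant $c>0$ and every $p\le 1/2$, there are unit-length multigraphs in which any $n^c$ edges are exactly independent, yet every algorithm needs $n^{1+c}/p$ evaluations. This holds even if the algorithm knows the distribution and may err. Independence of any $5n$ edges restores the $O(n/p)$ bound, and for the class of all connective selectors this threshold is optimal up to a factor $O(\log^2 n)$. If sets of $n^{o(1)}$ edges are independent only up to a factor $1\pm o(1)$, the lower bound rises to $n^{2-o(1)}/p$.

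## I. Introduction

A sampling-based motion planner represents the motions available to a robot by a graph $G$, the *roadmap* [11]. Its task is to find a shortest path from a source $s$ to a target $t$ using only collision-free edges. The graph is known, but deciding whether an edge is collision free takes an expensive geometric test. The number of these tests, or *queries*, is therefore a natural measure of the planner's work.

The LazySP algorithms of Dellin and Srinivasa [6] repeatedly compute a shortest path that has not been ruled out, and let an *edge selector* choose one of its edges to query. Haghtalab, Mackenzie, Procaccia, Salzman, and Srinivasa [9] analyzed them under the assumption that edges are collision free independently with probability $p$. They proved that every *connective* selector uses $O(n/p)$ queries with high probability on an $n$-vertex graph, and that this is optimal in the worst case.

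Since the bound is tight, it is natural to try to weaken its hypothesis. Collisions are not independent in practice, and later work on lazy search makes use of priors and of correlations between edges [5, 10, 14]. The standard relaxation is *$k$-wise independence*, which asks only that any $k$ edges be independent. There is reason to hope that a small $k$ suffices: Doron, Murtagh, Vadhan, and Zuckerman [8] showed that $O(\log n)$-wise independent edge sampling already produces spectral sparsifiers. So we ask:

> *How much independence does the $O(n/p)$ bound need, and could a better algorithm make do with less?*

Section III contains our main result. For an absolute constant $c>0$ and every $p\le1/2$, there are $n^c$-wise independent instances on which **every** algorithm needs $n^{1+c}/p$ queries. The algorithm may know the distribution, infer edges without querying them, and succeed with only constant probability. All edges have unit length, and the graph is simple when $p\ge1/3$.

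We then turn to LazySP itself. With unit lengths and lexicographic tie-breaking, the forward selector uses $O(n^{3/2}\log^{5/2}n/p)$ queries under logarithmic independence. Thus, for $p\le1/2$ and $\log_2 n\le k\le n^c$, the exponent of the worst-case query complexity lies between $1+c$ and $3/2$. For connective selectors as a class we locate the threshold up to logarithmic factors. All of them use $O(n/p)$ queries when $k=5n$. In contrast, for $p=1/2$ and some $k=\Theta(n/\log^2n)$, one of them uses $\Omega(n^2/\log^2 n)$.

In Section IV we allow the probabilities of events on $n^{o(1)}$ edges to deviate from the independent model by a factor $1\pm o(1)$. Every algorithm may then need $n^{2-o(1)}/p$ queries. For $p=1/2$ this is essentially the cost of evaluating a complete graph.

The closest earlier constructions we know are those of Alon and Nussboim [2] and Doron et al. [8], which remove a random cut from a graph of girth greater than $k$. Such graphs have $n^{1+O(1/k)}$ edges, so this method gives nothing superlinear once $k$ reaches $\log n$. Benjamini, Gurel-Gurevich, and Peled [4] showed that bounded independence can change the behavior of percolation on lattices and trees, which also have linearly many edges. Our construction keeps a polynomial excess at polynomial $k$. It combines a graph of Alon, Moitra, and Sudakov [1] with the use of pairwise independence and expansion familiar from integrality gaps [3]. Other borrowed tools are credited where they appear.

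## II. The Model

We follow the model of [9]. An instance is an undirected loopless multigraph $G=(V,E)$ with $n$ vertices, unit edge lengths, and terminals $s$ and $t$, together with a distribution over subgraphs $G'=(V,E')$. Edges in $E'$ are *present* and the others are *absent*. We write $x_e$ for the indicator of $e\in E'$. A query reveals one $x_e$.

An algorithm *succeeds* if it outputs a shortest $s$-$t$ path of $G'$, or correctly reports that there is none. A *correct* algorithm in the sense of [9] must also certify its answer by its queries. Our lower bounds for general algorithms do not require this. They apply to randomized algorithms that know $G$ and the distribution.

**Definition 1.** A random subgraph is *$(k,p)$-independent* if the edges of any set of at most $k$ edges are present independently, each with probability $p$. It is *$(k,p,\gamma)$-independent* if each outcome on such a set has between $1-\gamma$ and $1+\gamma$ times the probability it has under independence.

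Let $Q_y$ and $Q_n$ be the edges found so far to be present and absent. Edges of $Q_y$ are *verified*. LazySP takes a shortest $s$-$t$ path $P$ in $G-Q_n$. It stops if there is no such path or if $P\subseteq Q_y$. Otherwise it queries the unqueried edge of $P$ named by its selector, and repeats. Selectors and tie-breaking rules are deterministic. The *forward* selector names the unqueried edge nearest to $s$.

A selector, with its tie-breaking rule, is *connective* if with probability one every query joins two different components of $(V,Q_y)$. This is the property used in the upper bound of [9]. It implies $|Q_y|\le n-1$.

Logarithms are to base two, and $\|\cdot\|$ is the spectral norm.

## III. The $k$-Wise Independent Setting

### A. A Lower Bound for All Algorithms

Our instances have a bipartite graph in the middle, with sides $L$ and $R$. There are secret sets $A\subseteq L$ and $B\subseteq R$. The source is connected directly only to $A$, and the target only to $B$. Many edges of $G$ join $A$ to $B$, but very few are present, and a shortest path must use one of those few.

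Two difficulties arise. First, the connections to $s$ and $t$ must not reveal $A$ and $B$ to an observer of $k$ edges. We use *switches*: small networks that can be turned on or off without changing the distribution of any $k$ edges.

Second, we need a superlinear number of absent edges between $A$ and $B$. Under full independence with probability $1/2$, a union bound over the pairs $(A,B)$ rules this out. The following object captures what is required.

**Definition 2.** An *$(N,h,k,\gamma,\delta)$-barrier* is a simple bipartite graph $\Gamma$ with sides $L,R$ of size at most $N$, together with jointly distributed $\Gamma'\subseteq\Gamma$, $A\subseteq L$, and $B\subseteq R$, such that:

- $\Gamma'$ is $(k,1/2,\gamma)$-independent;
- no edge of $\Gamma'$ joins $A$ to $B$;
- with probability at least $1-\delta$, at least $h$ edges of $\Gamma$ join $A$ to $B$.

We build a barrier from *cells*. The edges inside a cell are fully independent, so a cell supplies only a constant number of $A$-$B$ edges per left vertex. The gain comes from putting every left vertex in $q$ cells, each of which has at least $q$ times fewer right vertices than left vertices. The cells must agree on $A$, and this correlates them. We arrange that the correlation is invisible in any $q$ cells.

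**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $n$ and all $p\in(0,1/2]$. There is an $n$-vertex multigraph with an $(\lceil n^c\rceil,p)$-independent distribution on which every algorithm making at most $n^{1+c}/p$ queries succeeds with probability $o(1)$, uniformly in $p$. The graph is simple if $p\ge1/3$.*

We begin with the switches. The idea of slightly biasing a distribution and then amplifying the bias appears in [4]. We obtain the bias from noise sensitivity, a connection used in [7, 13], with the interpolation nodes of [17]. The amplification follows [15, 18].

**Claim 1.** *There is an absolute constant $C\ge1$ with the following property. For all $k\ge2$ and $p\in[1/4,1/2]$, there is a simple two-terminal graph with at most $k^C$ vertices in which all paths between the terminals have the same length. It has two $(k,p)$-independent distributions,* ON *and* OFF*, under which the terminals are connected with probability at least $1-2^{-k}$ and at most $2^{-k}$, respectively.*

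*Proof.* Start with one edge. A *series step* or *parallel step* joins two independent copies of the current graph in series or in parallel. All paths between the terminals keep a common length. We use $O(\log k)$ steps, which gives the size bound. The first step is a series step, which ensures that all later graphs are simple.

OFF is the fully independent distribution. Let $F$ indicate that the terminals are connected, and let $x=\mathbb E F$ under OFF. A *balancing step* is a series step if $x>1/2$ and a parallel step otherwise. The first step and all balancing steps leave $x\in[1/16,3/4]$.

*Making $F$ sensitive.* Resample each edge independently with probability $\tau>0$. Let $\rho=\rho(\tau)$ be the correlation coefficient of the old and new values of $F$. For one edge, $\rho=1-\tau$. The probability that both values are $1$ is $x^2+\rho x(1-x)$, and a series step squares both this probability and $x$. The new correlation therefore satisfies

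$$\rho'=\rho\,(1-\kappa+\kappa\rho),\qquad 1-\rho'=(1-\rho)(1+\kappa\rho),\qquad \kappa=\frac{1-x}{1+x}.$$

Applying this to $1-F$ gives the same formulas for a parallel step, with $\kappa=x/(2-x)$. In both cases $\kappa\ge1/31$, so the odds $\rho/(1-\rho)$ are multiplied by at most $1/(1+\kappa)\le31/32$.

Let $m=k+1$ and $\tau_j=(j/m)^2$ for $1\le j\le m$. The initial odds are at most $m^2$. After $O(\log k)$ balancing steps, $0\le\rho(\tau_j)\le1/(4m)$ for all $j$.

*Creating a bias.* By Lagrange interpolation, every polynomial $\psi$ of degree at most $k$ satisfies $\psi(0)=\sum_j c_j\psi(\tau_j)$, where

$$|c_j|=\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(m!)^2}{(m-j)!\,(m+j)!}\le2.$$

Let $\mathcal N_\tau$ be the self-adjoint operator that averages a function over resampling at rate $\tau$. Put $\bar F=F-x$ and

$$g=\bar F-\sum_j c_j\,\mathcal N_{\tau_j}\bar F,$$

so that $|g|\le 2m+1$. If a function $u$ depends on at most $k$ edges, then $\mathbb E[u\,\mathcal N_\tau\bar F]=\mathbb E[\bar F\,\mathcal N_\tau u]$ is a polynomial in $\tau$ of degree at most $k$. Hence $\mathbb E[ug]=0$.

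It follows that $1+g/(2m+1)$ is the density, relative to OFF, of a $(k,p)$-independent distribution. Call it ON. Its connection probability is

$$x'=x+\frac{x(1-x)}{2m+1}\Big(1-\sum_jc_j\rho(\tau_j)\Big)\ge x+\Omega(1/k).$$

*Amplifying the bias.* Further steps use independent copies, so they preserve $(k,p)$-independence. Continue with balancing steps, chosen according to $x$. In the coordinate $\ln(y/(1-y))$, the maps $y\mapsto y^2$ and $y\mapsto2y-y^2$ have derivatives $2/(1+y)$ and $2/(2-y)$. Both are at least $32/31$ on $[1/16,7/8]$. So the gap between $x$ and $x'$ in this coordinate grows geometrically while $x'\le7/8$. After $O(\log k)$ steps, $x\le3/4$ and $x'>7/8$. One more series step gives $x\le9/16$ and $x'>49/64$.

Now alternate series and parallel steps. Each pair applies the increasing map

$$y\mapsto1-(1-y^2)^2=y+y(1-y)(y^2+y-1),$$

whose only fixed point in $(0,1)$ lies strictly between $9/16$ and $49/64$. A constant number of pairs brings both errors, $x$ and $1-x'$, below $1/8$. Each further pair replaces an error $\epsilon$ by at most $4\epsilon^2$. Another $\lceil\log k\rceil$ pairs finish the construction. ∎

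The next claim turns a barrier into a hard instance.

**Claim 2.** *Suppose an $(N,h,k,\gamma,\delta)$-barrier exists, with $k\ge2$. Let $p\in(0,1/2]$ and $1\le\lambda\le\sqrt h$. Then there is a $(k,p,\gamma)$-independent instance with at most $2Nk^C$ vertices, simple if $p\ge1/3$, on which any algorithm making at most $h/(\lambda^2p)$ queries succeeds with probability at most*

$$\delta+2N2^{-k}+e^{-\lambda/4}+2/\lambda.$$

*Proof.* Let $b$ be the largest integer with $p':=1-(1-p)^b\le1/2$. Then $(1-p')^2<1/2$, so $bp\ge p'>1/4$. Also, $b=1$ if $p\ge1/3$.

Join $s$ to each vertex of $L$, and each vertex of $R$ to $t$, by its own switch from Claim 1 with parameters $k$ and $p'$. Given $(\Gamma',A,B)$, sample the switches independently: from ON at vertices of $A\cup B$, and from OFF elsewhere. Any $k$ switch edges have the same product distribution whatever $(\Gamma',A,B)$ is. In particular, they are jointly independent of $\Gamma'$.

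To obtain $G$, replace every edge by a bundle of $b$ parallel edges. Set $\epsilon=\lambda p/h$, and define $p_0\in[0,p]$ by $(1-p_0)(1-\epsilon)=1-p$. Fill the bundles independently as follows.

1. An absent edge gives an empty bundle.
2. A present switch edge gives a $p$-random subset of its bundle, conditioned to be nonempty.
3. With probability $2(1-(1-p_0)^b)\le1$, a present edge of $\Gamma$ gives a $p_0$-random subset conditioned to be nonempty. Otherwise it gives an empty bundle.

Finally, add each edge in the bundles of $\Gamma$ independently with probability $\epsilon$.

These rules turn a switch edge of probability $p'$, or an edge of $\Gamma$ of probability $1/2$, into a $p$-random subset of its bundle. Any $k$ edges of $G$ lie in at most $k$ bundles. Summing over the states of the underlying edges shows that $G'$ is $(k,p,\gamma)$-independent.

Let $H$ be the set of edges of $G$ between $A$ and $B$. Except with probability $\delta+2N2^{-k}+e^{-\lambda/4}$, we have $|H|\ge hb$, exactly the ON switches are connected, and some edge of $H$ is present. Here we used $(1-\epsilon)^{hb}\le e^{-\lambda/4}$. In this event, every $s$-$t$ path in $G'$ starts by crossing a switch to $A$ and ends by crossing a switch from $B$. All switch crossings have the same length. So a shortest path has exactly one edge between $L$ and $R$, and that edge is in $H$.

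If the algorithm outputs a path with exactly one such edge, count that edge as one more query. Condition on $A$, $B$, the algorithm's coins, and all edges outside $H$. The edges of $H$ are then present independently with probability $\epsilon$. The probability of querying a present one is at most $(h/(\lambda^2p)+1)\epsilon\le2/\lambda$. ∎

It remains to construct a barrier. Let $q$ be a large power of two, and set

$$T=q^{80},\qquad \Delta=T/q,\qquad S=T\Delta=q^{159},\qquad N=q^{961}.$$

For the rest of this subsection, $o(1)$ refers to $q\to\infty$. The next claim is a version of the coding construction of Alon, Moitra, and Sudakov [1, Section 2.2]. We prove the form we need.

**Claim 3.** *There are a set $Y$ with $|Y|\le T^2/q^2$, a map $\phi:[T]\times[T]\to Y$, and a relation "close" on $[T]$ such that:*

1. *each $a\in[T]$ is close to at most $T/q^2$ elements;*
2. *if $\phi(a,\theta)=\phi(a',\theta')$ and $(a,\theta)\ne(a',\theta')$, then $a'\ne a$ and $a'$ is close to $\theta$.*

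*Proof.* Let $r=20\log q$, and identify $[T]$ with $\{1,\dots,16\}^r$. Two words are close if they agree in at least $r/4$ positions. The entropy bound gives $\sum_{i\le r/4}\binom ri\le2^{0.812r}$. So the fraction of words close to $a$ is at most $2^{0.812r}16^{-r/4}\le2^{-r/10}=q^{-2}$.

Greedily color $\{0,1\}^r$ with at most $2^{0.812r}$ colors, so that distinct words of the same color differ in at least $r/4$ positions. Let $\phi(a,\theta)$ record the $r$ multisets $\{a_i,\theta_i\}$ and the color of the word $(\mathbf 1[a_i<\theta_i])_{i\le r}$. There are at most $136^r2^{0.812r}\le2^{7.9r}=T^2/q^2$ values.

Distinct pairs with the same value have distinct binary words of the same color. At each of the at least $r/4$ positions where these words differ, $a'_i=\theta_i\ne a_i$. ∎

A *cell* has $S$ left vertices $(a,i)\in[T]\times[\Delta]$, where $a$ is the *type* of the vertex. Its right side is $Y$, so it has at most $S/q$ right vertices. For every $\theta\in[T]$, an edge $(a,i,\theta)$ joins $(a,i)$ to $\phi(a,\theta)$. By Claim 3, this graph is simple.

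We encode a subgraph of the cell by matrices $X=(X_a)_{a\in[T]}$, with $X_a\in\{\pm1\}^{T\times\Delta}$. The edge $(a,i,\theta)$ is present when $X_a[\theta,i]=1$.

A cell will also carry an index $\theta^*$ and a sign $\sigma_{a,i}$ at each left vertex. Call type $a$ *marked* if $\sigma_{a,i}=-X_a[\theta^*,i]$ for all $i$. Thus a positive vertex of a marked type has its $\theta^*$-edge absent. We want many such vertices, while $X$ reveals nothing about any two signs.

**Claim 4.** *There is a distribution of $(X,\theta^*,\sigma)$ such that:*

1. *each of $X$, $\theta^*$, and $\sigma$ is uniformly distributed;*
2. *given any value of $X$, the signs are unbiased and pairwise independent;*
3. *with probability $1-o(1)$, at least $S/9$ left vertices are positive and of a marked type.*

*Proof.* Choose $X$ and $\theta^*$ uniformly and independently. Let $K_a=X_a^{\top}X_a/T-I$, which has zero diagonal. Call $a$ *typical* if $\|K_a\|\le1/2$. For a $T\times\Delta$ matrix of independent uniform signs with $\Delta\le T$, this norm is $O(\sqrt{\Delta/T})$ with probability at least $1-2e^{-\Delta}$ [19, Theorem 4.6.1]. So each type is typical with probability $1-o(1)$.

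For typical $a$, we use Krivine's device [12] to produce signs with correlations $-K_a$. Let

$$\Sigma_a=I-\sin\big[\tfrac\pi2K_a\big],$$

with the sine applied entrywise. The $j$th entrywise power of $K_a$ is a submatrix of $K_a^{\otimes j}$, so its norm is at most $2^{-j}$. Hence $\|\Sigma_a-I\|\le\sinh(\pi/4)<1$, and $\Sigma_a$ is a covariance matrix with unit diagonal. The signs of two standard jointly Gaussian variables with correlation $\rho$ have correlation $(2/\pi)\arcsin\rho$. Therefore the signs of a centered Gaussian vector with covariance $\Sigma_a$ have correlations $-K_a[i,j]$ for $i\ne j$.

Given $(X,\theta^*)$, choose the vectors $\sigma_a=(\sigma_{a,i})_i$ independently. If $a$ is not typical, choose $\sigma_a$ uniformly. If it is typical, let $\sigma_a$ be:

- row $\theta^*$ of $X_a$, with probability $1/4$;
- the negative of that row, with probability $1/4$;
- the sign vector of a centered Gaussian with covariance $\Sigma_a$, with probability $1/2$.

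This rule commutes with negating a column of $X_a$ together with the corresponding sign. Since $X$ is uniform, the distribution of $\sigma$ is invariant under all sign changes. This proves item 1.

Given $(X,\theta^*)$, every sign has mean zero, and different types are independent. Given only $X$, two signs of a typical type have correlation $\frac12K_a[i,j]-\frac12K_a[i,j]=0$. Two signs of any other type are independent by construction. This proves item 2.

Given $\theta^*$, the types contribute independently to the count in item 3, each between $0$ and $\Delta$. The second option alone gives each type an expected contribution of $(1/8-o(1))\Delta$. The total has standard deviation at most $\Delta\sqrt T=o(S)$, so Chebyshev's inequality proves item 3. ∎

We now place the cells on a common left side $L$ of size $N$.

**Claim 5.** *For large $q$, there are $q$ partitions of $L$ into blocks of size $S$ with the following property. Every nonempty family of at most $q$ blocks contains a block with at most two vertices that lie in other blocks of the family.*

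*Proof.* Obtain the partitions by cutting independent random orderings of $L$ into blocks. Fix $j\le q$ block positions, and list their $jS$ vertices one at a time. Given the previous entries, each entry repeats an earlier one with probability at most $jS/(N-jS)\le2jS/N$.

If every block has three shared vertices, there are at least $3j/2$ repetitions, since a vertex occurring $\mu\ge2$ times causes $\mu-1\ge\mu/2$ of them. This has probability at most $(2q^2S^2/N)^{3j/2}$. There are at most $N^j$ families of size $j$, so the failure probability is at most

$$\sum_{j\ge1}\big(8q^6S^6/N\big)^{j/2}=\sum_{j\ge1}(8/q)^{j/2}<1.\qquad∎$$

*Proof of Theorem 1.* Put a cell on each block $z$ of Claim 5, with its own copy of $Y$. Call the resulting graph $\Gamma$. It is simple and has at most $(qN/S)(S/q)=N$ right vertices.

Choose $\sigma\in\{\pm1\}^L$ uniformly. Then, independently for each cell $z$, draw $(X^z,\theta^*_z)$ from the distribution of Claim 4 conditioned on the signs $\sigma|_z$. By item 1 of that claim, each cell on its own has exactly the distribution described there. The matrices $X^z$ define $\Gamma'$.

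*Independence.* Let $\beta_J(X)$ be the conditional expectation of $\prod_{u\in J}\sigma_u$ given $X$ in Claim 4. Bayes' rule and the Fourier expansion on $\{\pm1\}^z$ give

$$\Pr[X^z=X\mid\sigma]=\Pr[X^z=X]\sum_{J\subseteq z}\beta_J(X)\prod_{u\in J}\sigma_u .$$

Here $\beta_\emptyset=1$, and $\beta_J=0$ when $|J|\in\{1,2\}$.

Multiply these identities over at most $q$ cells and average over $\sigma$. A term indexed by sets $(J_z)$ vanishes unless each nonempty $J_z$ has at least three elements and every vertex lies in an even number of the sets. If such a term had any nonempty $J_z$, the cells with nonempty $J_z$ would contradict Claim 5. So only the constant term survives. The edges of any $q$ cells are therefore fully independent, and in particular $\Gamma'$ is $(q,1/2)$-independent.

*The sets $A$ and $B$.* A left vertex is *vetoed* if, in some cell $z$ containing it, its type is close to $\theta_z^*$. Let $A$ consist of the positive vertices that are not vetoed. Let $B$ contain, from each cell $z$, the vertices $\phi(a,\theta_z^*)$ with $a$ marked in $z$.

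Consider an edge $(a',i,\theta')$ of cell $z$ that joins $A$ to such a vertex $\phi(a,\theta_z^*)$. If $(a',\theta')\ne(a,\theta_z^*)$, then its left endpoint is vetoed by Claim 3, a contradiction. So it is the $\theta_z^*$-edge of a positive vertex of a marked type, and it is absent.

*The size of the barrier.* A vertex is vetoed with probability at most $q\cdot q^{-2}$. By Markov's inequality, with probability $1-o(1)$ only $o(N)$ vertices are vetoed, and all but an $o(1)$ fraction of the cells satisfy item 3 of Claim 4. These cells supply at least $(1/9-o(1))Nq$ edges from positive vertices to $B$, at most $q$ per vertex. After the vetoes, at least $Nq/10$ remain. We have constructed an $(N,Nq/10,q,0,o(1))$-barrier.

*Parameters.* Given $n$, let $q$ be the largest power of two with $2q^{961.5}\le n$. Apply Claim 2 with $k=\lfloor q^{1/(2C)}\rfloor$ and $\lambda=q^{1/8}$. The instance has at most $2N\sqrt q\le n$ vertices, and we pad it with isolated vertices. Any algorithm making at most $q^{961.75}/(10p)$ queries succeeds with probability $o(1)$. Since $q=\Theta(n^{1/961.5})$, a sufficiently small constant $c$ proves the theorem. ∎

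### B. Query Complexity of LazySP

We next ask what LazySP can still guarantee. Both of our upper bounds use the following estimate, a weak form of [4, Theorem 23].

**Claim 6.** *Under $(2j,p)$-independence, $m$ given edges are all absent with probability at most $(j/(pm))^j$.*

*Proof.* We may assume $j\le m$. Let $Z=\sum_{|J|=j}\prod_{e\in J}(p-x_e)$, summing over subsets of the given edges. Distinct summands are orthogonal, so $\mathbb EZ^2\le\binom mjp^j$. If all the edges are absent, then $Z=\binom mjp^j$. Apply Markov's inequality to $Z^2$ and use $\binom mj\ge(m/j)^j$. ∎

Fix an order on $E$. Order the walks from $s$ first by length, and then lexicographically as sequences of edges. *Lexicographic tie-breaking* chooses the first $s$-$t$ path in this order. With this rule, the failed queries of the forward selector are essentially confined to a staircase-shaped part of the adjacency matrix, whose size we can bound spectrally.

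**Theorem 2.** *Let $k\ge2$ be even. On any $(k,p)$-independent instance, LazySP with the forward selector and lexicographic tie-breaking makes*

$$O\big(k^{3/2}\,n^{3/2+5/k}\log n\,/\,p\big)$$

*queries with probability at least $1-2/n$. In particular, $\lceil\log n\rceil$-wise independence gives $O(n^{3/2}\log^{5/2}n/p)$.*

*Proof.* For $v$ reachable from $s$ in $G'$, let $\pi(v)$ be the first $s$-$v$ path in $G'$. Rank the reachable vertices $1,2,\dots$ in the order of these paths. Let $\rho(v)$ be the rank of the predecessor of $v$ on $\pi(v)$. Put $\rho(s)=1$. For unreachable $v$, let $\rho(v)$ be one more than the largest rank. Define

$$H=\{(u,v): u\text{ is reachable and }\operatorname{rank}(u)<\rho(v)\}.$$

No present edge joins a pair in $H$. Indeed, appending it to $\pi(u)$ would either reach an unreachable vertex or give a walk preceding $\pi(v)$.

Suppose the algorithm queries $e=uv$, with $u$ nearer to $s$ on the current path. Every prefix of that path is the first path to its endpoint in $G-Q_n$, a graph containing $G'$. The prefix to $u$ is verified, so it equals $\pi(u)$. If $e$ is present, then $\pi(u)e=\pi(v)$, which accounts for at most $n-1$ queries. If $e$ is absent, then either $(u,v)\in H$, or $u$ is the predecessor of $v$ and $e$ precedes every present edge between them.

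Let $\mu=\lceil kn^{6/k}/p\rceil$. By Claim 6 and a union bound, with probability at least $1-1/n$ every pair joined by at least $\mu$ edges has a present edge among its first $\mu$. Then there are at most $n\mu$ failed queries of the second kind, and every pair in $H$ is joined by fewer than $\mu$ edges.

Let $M$ be the symmetric matrix with $M_{uv}=\sum_e(p-x_e)$. The sum runs over the first $\mu$ edges between $u$ and $v$, or over all of them if there are fewer. On the event above, the number of failed queries of the first kind is at most $p^{-1}\sum_{(u,v)\in H}M_{uv}$.

Split each interval $\{1,\dots,\rho(v)-1\}$ into dyadic intervals of distinct lengths. For each length, the corresponding part of $H$ is a union of rectangles $U_i\times V_i$, where the $U_i$ are disjoint and the $V_i$ are disjoint. It contributes at most $\|M\|\sum_i\sqrt{|U_i||V_i|}\le n\|M\|$. Therefore

$$\sum_{(u,v)\in H}M_{uv}\le(1+\log n)\,n\,\|M\|.$$

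Expand $\mathbb E\operatorname{tr}M^k$ over closed walks of length $k$. By $k$-wise independence, a walk that uses some edge exactly once contributes zero. Any other walk has $i\le k/2$ distinct edges and contributes at most $p^i$ in absolute value. A walk is determined by its start, by a label for each step that either says "new" or names an earlier edge, and by one of at most $\mu n$ edges at each new step. Hence

$$\mathbb E\operatorname{tr}M^k\le n\,k^k(p\mu n)^{k/2}.$$

By Markov's inequality, $\|M\|\le kn^{2/k}\sqrt{p\mu n}$ with probability at least $1-1/n$. Substituting $p\mu\le2kn^{6/k}$ proves the bound. For the last assertion, take the largest even $k\le\lceil\log n\rceil$. ∎

Linear independence restores the guarantee of [9], however small $p$ is. The proof counts possible executions, in the spirit of Mulmuley's analysis of geometric sampling with limited independence [16].

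**Theorem 3.** *On any $(5n,p)$-independent instance and for any $\lambda\ge44$, LazySP with a connective selector makes fewer than $\lambda n/p$ queries with probability at least $1-(44/\lambda)^n$.*

*Proof.* Let $m=\lceil\lambda n/p\rceil$. If there are $m$ queries, their answers include $i<n$ present edges. A string of answers determines which edges were queried. Conditioned on the $i$ specified edges being present, the others are $(4n,p)$-independent. Since $m-i\ge m/2$, Claim 6 shows that the string has probability at most $p^i(4n/(pm))^{2n}$. Summing over strings gives at most

$$\Big(\frac{4n}{pm}\Big)^{2n}\sum_{i<n}\binom mi p^i\le\Big(\frac{4n}{pm}\Big)^{2n}\Big(\frac{epm}{n}\Big)^n\le\Big(\frac{44}{\lambda}\Big)^n.\qquad∎$$

With only slightly less independence, a connective selector can learn the whole subgraph from a few queries. It can then spend almost quadratically many queries on edges it knows to be absent.

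**Theorem 4.** *For all large $n$, there is a simple $(k,1/2)$-independent instance with $k=\Theta(n/\log^2n)$ on which some connective selector makes $\Omega(n^2/\log^2n)$ queries with probability $1-O(1/n)$. Its tie-breaking rule favors paths with more verified edges.*

*Proof.* Let $\ell=\lceil3\log n\rceil$, $w=\lfloor n/(3\ell)\rfloor$, and $k=\lfloor w/\ell\rfloor$. Join $s$ to $t$ by $w$ internally disjoint *short paths* of length $\ell$. Add $\ell$ layers, each a copy of $\mathbb Z_w$. Join consecutive layers completely, join $s$ to the first layer, and join $t$ to the last. Pad the graph to $n$ vertices.

For $y,y'\in\mathbb Z_w$, the *line* $(y,y')$ is the $s$-$t$ path that visits $y+iy'$ in layer $i$. Lines have length $\ell+1$, and no two share an edge between layers.

Label the edges by distinct elements of $\mathbb F_{2^\ell}$. Choose a uniformly random polynomial of degree less than $k$, and let $x_e$ be the first binary coordinate of its value at $e$. These bits are $k$-wise independent, and are linear functions of $k\ell\le w$ seed bits. So some $w$ of them determine all the others. Permute the labels so that these $w$ bits belong to the first edges of the short paths.

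Break ties first in favor of more verified edges, then in favor of lines, and then by a fixed order. The selector acts as the forward selector, with one exception. If no edge of the layered part is verified, and previous answers imply that some edge of the current path between two layers is absent, it queries that edge.

An exceptional query joins two isolated vertices of $(V,Q_y)$ and always fails. So $Q_y$ grows only by forward queries. As in [9], it remains a tree rooted at $s$ whose paths are shortest in $G-Q_n$. Indeed, if a forward query ended inside the tree, substituting the tree path would give a shortest path with more verified edges. The selector is therefore connective.

Since $k\ge\ell$, with probability at least $1-(w+w^2)2^{1-\ell}=1-O(1/n)$ every short path has an absent edge, and every line has an absent edge between layers. The algorithm then rules out all short paths first, after which it knows $G'$. Next it rules out the $w^2$ lines, using one query for each. ∎

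## IV. The Approximately Independent Setting

The proof of Theorem 2 uses exact cancellation. One might hope that it is enough for every edge to be present with probability close to $p$, given the states of any small set of other edges. This is false even under the stronger condition of Definition 1. Alon and Nussboim [2] found a related contrast between exact and approximate independence for other graph properties.

Here a simpler barrier suffices. We choose $A$ and $B$ at random in a dense graph whose small subgraphs are all sparse.

**Theorem 5.** *Let $k=n^{o(1)}$ and $p\in(0,1/2]$. There are $n$-vertex $(k,p,o(1))$-independent instances, simple if $p\ge1/3$, on which every algorithm with constant success probability needs $n^{2-o(1)}/p$ queries.*

*Proof.* We may increase $k$ so that $k\ge\log^2n$. Set

$$N=\Big\lfloor\frac n{2k^C}\Big\rfloor,\qquad d=\big\lceil\sqrt{\log N}\big\rceil,\qquad\eta=\frac{(8N)^{-1/d}}{4k^2},\qquad\alpha=\frac{2^{-d}}{k^2}.$$

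Then $N=n^{1-o(1)}$, and both $\eta$ and $\alpha$ are $n^{-o(1)}$.

Take a random bipartite graph with $N$ vertices per side and edge probability $\eta$. The probability that some set of $i$ vertices, $1\le i\le2k$, spans at least $di$ edges is at most

$$\sum_{i=1}^{2k}(2N)^i(i^2\eta)^{di}\le\sum_{i\ge1}4^{-i}=\frac13.$$

So we can fix a graph $\Gamma$ with no such set and with at least $\eta N^2/2$ edges.

Select each vertex independently with probability $\alpha$. Let $A$ and $B$ be the selected vertices on the two sides. Delete all $A$-$B$ edges, and keep each other edge independently with probability $1/2$.

Fix at most $k$ edges, with endpoint set $W$, and any outcome on them. Consider the ratio of its probability to its probability under independence. The event that no vertex of $W$ is selected shows that this ratio is at least $(1-\alpha)^{2k}$. A selected set $J\subseteq W$ spans at most $d|J|$ edges, so the ratio is at most

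$$\sum_{J\subseteq W}\alpha^{|J|}2^{d|J|}\le(1+k^{-2})^{2k}.$$

Both bounds are $1\pm O(1/k)$.

The number of $A$-$B$ edges of $\Gamma$ has mean at least $\alpha^2\eta N^2/2=N^{2-o(1)}$. Its variance is at most $2N^3$, since disjoint edges contribute independently. So it is at least $h=\alpha^2\eta N^2/4$ with probability $1-o(1)$. Apply Claim 2 with $\lambda=\log N$, and pad the graph to $n$ vertices. ∎

## V. Discussion

We close with the questions that our results leave open.

**What is the right exponent?** For $\log n\le k\le n^c$, Theorems 1 and 2 place the exponent between $1+c$ and $3/2$. We have not determined it, and the constant $c$ given by our proof is below $10^{-3}$. By Claim 2, for $k=n^{o(1)}$ it would suffice to construct larger barriers. In the approximate setting the exponent is settled for simple graphs with $p\in[1/3,1/2]$, since querying every edge matches Theorem 5 up to a factor $n^{o(1)}$.

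**How much independence does the best algorithm need?** Theorems 3 and 4 determine, up to a factor $O(\log^2n)$, the independence needed for the guarantee of [9] to cover all connective selectors. The selector in Theorem 4 is deliberately wasteful, however. For the forward selector, or for an optimal algorithm, we know only that the threshold lies between $n^c$ and $5n$.

**Geometric correlations.** Our distributions are designed for the graph and for the value of $p$. We do not claim that they arise from natural obstacle models. They show that the joint distributions of small sets of edges cannot, by themselves, justify an $O(n/p)$ bound on general roadmaps. An extension of that bound to correlated collisions must use further information, such as the geometry of the obstacles or of the roadmap.
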